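# Orthosort: Orthogonal softsorting for unrolling greedy algorithms with least-squares steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soft-OMP relaxes greedy selection by softsorting and then solves a least-squares problem, whose fit depends only on the row space of the relaxed selection matrix. We ask whether this subspace can be made differentiable when $k$ of $N$ indices are selected at once. For $2\le k<N$, softsort fails: its row space keeps the leading $k-1$ selections exactly hard and jumps at every temperature. We construct 'orthosort,' an analytic relaxation of argsort (up to signs) whose values are orthogonal matrices. For every input, it separates scores that differ by $\epsilon$, up to a leakage of $1/N$. With random signs fixed in advance, its rows have root-mean-square Lipschitz constant $O(\log N/\epsilon)$ with respect to the $\ell^\infty$-norm, which is the optimal order. For every choice of signs, its Lipschitz constant in spectral norm is $O(\log^2N/\epsilon)$, within one logarithm of optimal. We use it to unroll a variant of Hard Thresholding Pursuit. If $\delta_{6s}\le1/15$ and the leakage is small enough, the resulting network is well conditioned on all inputs. It recovers every $s$-sparse signal up to noise, leakage and entries of size at most $4\epsilon$, with no assumption on ties.**

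***Index Terms*—Algorithm unrolling, greedy algorithms, differentiable sorting, sorting networks, least squares**

## I. Introduction

Greedy sparse recovery alternates between choosing columns of a matrix and fitting the data with them. The choice is discrete, so it must be relaxed before the algorithm can be trained as a neural network. Mohammad-Taheri, Colbrook and Brugiapaglia [1] did this for Orthogonal Matching Pursuit (OMP). They write the choice as multiplication by rows of a permutation matrix and replace these rows with rows of softsort [2]. They name CoSaMP [3] as the next target, because selecting many indices per iteration would shorten the network. Their sequel [4] treats Iterative Hard Thresholding, which selects many indices but has no least-squares step.

Combining the two features raises a question that, to our knowledge, has not been asked. Least squares depends on the *subspace* spanned by the selected rows, and a continuous matrix can have a discontinuous row space. Which subspace does softsort select? Can the relaxed 'projection' of [1] be made a true orthogonal projection of rank $k$, and how smooth can it be?

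Our contributions are the following:

- We compute the subspace selected by softsort and show that it is discontinuous for $2\le k<N$.
- We construct an analytic orthogonal relaxation that treats all ranks at once and is accurate on every input, including those with ties. Its derivative satisfies an exact second-moment identity, which gives a bound independent of $N$.
- We show that its root-mean-square smoothness has optimal order, and that its worst-case smoothness is optimal up to a factor $O(\log N)$.
- We obtain an unrolled pursuit with exact least-squares layers. Under a restricted isometry condition, it has a uniform recovery guarantee that needs no gap between competing scores.

## II. Background

We use the measurement model
$$y=Ax+e,\tag{1}$$
where $A\in\mathbb C^{m\times N}$ has columns of unit $\ell^2$-norm, $x$ is $s$-sparse and $e$ is an error. The restricted isometry constant $\delta_r$ is the least $\delta$ such that $|\|Az\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ for all $r$-sparse $z$.

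For $v\in\mathbb R^N$, let $v_{(1)}\ge\dots\ge v_{(N)}$ be its sorted entries. We write $E_T$ for the coordinate projection onto $T\subseteq[N]$, and $z_T=E_Tz$. For matrices, $\|\cdot\|_2$ is the spectral norm and $M[S,T]$ is a submatrix. Exponentials, squares and absolute values of vectors act entrywise.

### A. Soft selection and data fitting

The permutation matrix $P_{\mathsf{argsort}}$ that sorts $v$ is relaxed in [1], [2] by
$$\mathsf{softsort}(v)_{ij}=\frac{e^{-|v_{(i)}-v_j|/\tau}}{\sum_{l}e^{-|v_{(i)}-v_l|/\tau}},\tag{2}$$
where $\tau>0$ is the temperature. Given a selection matrix $\Pi\in\mathbb R^{k\times N}$, the data-fitting step of Soft-OMP returns
$$\hat x=\Pi^\top\hat c,\qquad \hat c\in\underset{c\in\mathbb C^k}{\operatorname{argmin}}\|y-A\Pi^\top c\|_2.\tag{3}$$
Thus $\hat x$ minimizes the residual over the complex span of the rows of $\Pi$.

Soft-OMP takes one row of (2) per iteration. Its approximation theorems in [1], [4] exclude ties and bound $\tau$ in terms of the smallest gap between the two leading scores. We study what happens when $k$ rows come from the same score vector, as in CoSaMP or Hard Thresholding Pursuit (HTP) [5].

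### B. Earlier relaxations of sorting

The standard relaxations of $P_{\mathsf{argsort}}$ are stochastic matrices [2], [6], [7]; see [8] for a recent overview. Closest to our construction are the differentiable sorting networks of Petersen et al. [9], [10]. We borrow their idea of relaxing each comparator and accumulating the errors over the depth. Their comparators are doubly stochastic and become singular at ties.

Epasto et al. [11] determined the trade-off for selecting a single index. A map into the probability simplex that loses at most $\epsilon$ in expected score has $\ell^\infty$-to-$\ell^1$ Lipschitz constant $\Omega(\log N/\epsilon)$, and softmax attains this order. Our lower bounds reduce to a variant of theirs.

Sorting by orthogonal transformations goes back to the Toda and double-bracket flows [12], [13], and permutations have been relaxed inside the orthogonal group for optimization [14]. We know of no earlier orthogonal relaxation that is accurate on all score vectors and has a polylogarithmic Lipschitz constant.

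### C. The main challenge: keeping the rank

Near a tie, a continuous rule cannot reproduce the hard selection. It can still be asked to keep the clear winners and discard the clear losers.

*Definition 1:* Let $1\le k<N$ and $\epsilon,\eta>0$. An *$(\epsilon,\eta)$-selector of rank $k$* assigns to every $v\in\mathbb R^N$ a real orthogonal projection $Q(v)$ of rank $k$ such that
$$\|(\mathrm{Id}-Q(v))E_{I(v)}\|_2\le\eta,\qquad\|Q(v)E_{O(v)}\|_2\le\eta,$$
where
$$I(v)=\{j:v_j\ge v_{(k+1)}+\epsilon\},\qquad O(v)=\{j:v_j\le v_{(k)}-\epsilon\}.$$
An *$(\epsilon,\eta)$-sorter* assigns to every $v$ an orthogonal matrix $U(v)$ such that, for each $1\le k<N$, the projection onto the span of its first $k$ rows is an $(\epsilon,\eta)$-selector.

We call $\epsilon$ the *resolution* and $\eta$ the *leakage*. Projections of rank $k$ do not form a convex set, so the usual smoothing by averaging is unavailable.

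## III. Main results

We first identify what goes wrong with softsort. We then construct a smooth sorter, prove lower bounds, and place the sorter in an unrolled network. All proofs are in Section IV.

### A. Least squares undoes softsorting

*Theorem 1 (The subspace selected by softsort):* Let $2\le k<N$ and $\tau>0$, and let $V_k(v)$ be the span of the first $k$ rows of $\mathsf{softsort}(v)$.

(i) If $v_{(1)}>\dots>v_{(k)}$ and $i_1,\dots,i_{k-1}$ index the $k-1$ largest entries, then
$$V_k(v)=\operatorname{span}\{e_{i_1},\dots,e_{i_{k-1}},\ \mathsf{softmax}(v/\tau)\}.$$

(ii) If the only tie among $v_{(1)},\dots,v_{(k+1)}$ is $v_{(k-1)}=v_{(k)}$, then $V_k$ has different limits from the two sides of the tie. Their largest principal angle is
$$\arccos\frac1{1+\rho},\qquad\rho=\sum_{j>k}e^{-2(v_{(k)}-v_{(j)})/\tau}.$$

So the first $k-1$ selections are not softened, and raising the temperature enlarges the jump.

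The jump reaches the output of (3). Take $A=\mathrm{Id}$, $N=3$, $k=2$, $v=|y|$ and $r=e^{-1/\tau}$. As $y\to(1,1,0)$ with $y_1>y_2$, the output tends to $(1,\frac1{1+r^2},\frac r{1+r^2})$. From the other side, the first two entries are exchanged.

Two familiar properties of relaxations have to be given up.

*Proposition 1 (Obstructions):*

(i) Let $2\le k\le N$, let $v$ have distinct entries, and let $T$ index the $k$ largest. Obtain $v'$ by exchanging the two largest entries. Suppose that $\Pi:[v,v']\to\mathbb R^{k\times N}$ is continuous and, at both endpoints, is at spectral distance less than $1$ from the first $k$ rows of $P_{\mathsf{argsort}}$. Then, somewhere on the segment, the $k$th singular value of $\Pi$ is at most $\|\Pi E_{T^c}\|_2$.

(ii) For $2\le k\le N-2$, no map from $\mathbb R^N$ to the orthogonal projections of rank $k$ is permutation equivariant.

By (i), a continuous relaxation of the $0/1$ matrix with small leakage is nearly singular somewhere. We therefore approximate $P_{\mathsf{argsort}}$ only up to the signs of its rows, which (3) ignores. By (ii), the construction must also depend on the labels of the coordinates.

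### B. Orthosort

A sorting network of depth $D$ consists of $D$ stages, each a set of disjoint ordered pairs $(a,b)$ of positions. Each pair is a comparator that puts the larger of its two entries at $a$ and the smaller at $b$. Together the stages sort every input in nonincreasing order. There are networks with $D=O(\log N)$ [15], and simple ones with $D=O(\log^2N)$ [16].

Fix a network and attach a sign $\sigma\in\{\pm1\}$ to each comparator. Set $\kappa^0=v$. For a comparator $(a,b)$ in stage $l$, write $\alpha=\kappa^{l-1}_a$ and $\beta=\kappa^{l-1}_b$, and define
$$\kappa^l_a=\tau\log(e^{\alpha/\tau}+e^{\beta/\tau}),\qquad\kappa^l_b=\alpha+\beta-\kappa_a^l,\tag{Orthosort.1}$$
$$R_l[(a,b),(a,b)]=\begin{pmatrix}\sqrt p&\sigma\sqrt q\\-\sigma\sqrt q&\sqrt p\end{pmatrix},\qquad p=\frac{e^{\alpha/\tau}}{e^{\alpha/\tau}+e^{\beta/\tau}},\quad q=1-p.\tag{Orthosort.2}$$
The matrix $R_l$ is block diagonal with these blocks. Idle positions keep their entry of $\kappa$ and contribute a block equal to $1$. We define
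$$U(v)=\mathsf{orthosort}(v)=R_D\cdots R_1.$$
The scores pass through the usual log-sum-exp relaxation of maximum and minimum, and they steer a product of plane rotations. The map $U$ is real analytic with values in $SO(N)$. Applying $U$ or $U^\top$ to a vector costs $O(ND)$ operations.

*Theorem 2 (Orthosort is accurate and smooth):* Let $\tau>0$ and $v,v'\in\mathbb R^N$. Parts (i) and (ii) hold for every choice of signs.

(i) For every $\epsilon>0$, $U$ is an $(\epsilon,\eta)$-sorter with
$$\eta=6^{D/2}e^{-\epsilon/(2\tau)}.\tag{4}$$
Moreover, $U(v)_{ij}^2\le6^De^{-|v_{(i)}-v_j|/\tau}$ for all $i,j$.

(ii) We have
$$\|U(v)-U(v')\|_2\le\frac D{2\tau}\|v-v'\|_\infty,\qquad\|U(v)-U(v')\|_F\le\frac{\sqrt D}{2\tau}\|v-v'\|_2.$$
The first bound also holds for the projection onto the span of the first $k$ rows, for every $k$.

(iii) Let the signs be independent and uniform. The Jacobian $J$ of $v\mapsto\kappa^D$ is doubly stochastic, and the derivative $\dot U$ in any direction $h\in\mathbb R^N$ satisfies
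$$\mathbb E[\dot U\dot U^\top]=\frac1{4\tau^2}\operatorname{diag}\big(J(h^2)-(Jh)^2\big).\tag{5}$$
Consequently, for every fixed unit vector $z\in\mathbb R^N$,
$$\big(\mathbb E\|(U(v)-U(v'))^\top z\|_2^2\big)^{1/2}\le\frac{\|v-v'\|_\infty}{2\tau}.\tag{6}$$

The entrywise bound in (i) is the kernel of (2) multiplied by $6^D$, a factor that is polynomial in $N$ when $D=O(\log N)$. In the absence of ties, it shows that $|U(v)|\to P_{\mathsf{argsort}}$ entrywise as $\tau\to0$.

The $i$th diagonal entry in (5) is the variance of $h$ under the $i$th row of $J$, divided by $4\tau^2$. This has the same form as the Fisher information formula for the single unit vector $\sqrt{\mathsf{softmax}(v/\tau)}$. Here it holds for $N$ orthonormal vectors at once, with no loss in the depth $D$.

*Theorem 3 (Lower bounds):* Let $N\ge64$. Then $\Lambda\ge\log_2N/(32\epsilon)$ in each of the following cases:

(i) Some $(\epsilon,1/2)$-selector, of any rank $1\le k<N$, satisfies $\|Q(v)-Q(v')\|_2\le\Lambda\|v-v'\|_\infty$ for all $v,v'$.

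(ii) The first row $u$ of some random $(\epsilon,1/2)$-sorter satisfies $\mathbb E\|u(v)-u(v')\|_2^2\le\Lambda^2\|v-v'\|^2_\infty$ for all $v,v'$.

Choose $D=O(\log N)$ and $\tau=\epsilon/(D\log6+2\log(1/\eta))$ in Theorem 2. Together with Theorem 3, this answers our question.

*Corollary 1 (The price of orthogonality):* Let $N\ge64$, $\epsilon>0$ and $1/N\le\eta\le1/2$, and measure scores in the $\ell^\infty$-norm.

(i) Among random $(\epsilon,\eta)$-sorters, the best root-mean-square Lipschitz constant valid for all rows is $\Theta(\log N/\epsilon)$.

(ii) Among deterministic $(\epsilon,\eta)$-sorters, or $(\epsilon,\eta)$-selectors of any given rank, the best Lipschitz constant in spectral norm is $\Omega(\log N/\epsilon)$ and $O(\log^2N/\epsilon)$.

All implied constants are absolute.

*Remark 1:* The Toda flow suggests a simpler candidate: the range of $\operatorname{diag}(e^{v/(2\tau)})G$ for a fixed generic $G\in\mathbb R^{N\times k}$. When $v$ equals $\epsilon$ on a set $T$ of size $k$ and $0$ elsewhere, this range is the graph of $e^{-\epsilon/(2\tau)}G[T^c,:]\,G[T,:]^{-1}$. For Gaussian $G$ and $N=2k-1$, the worst $G[T,:]$ has an exponentially small least singular value with high probability [17]. The resolution at leakage $1/2$ is then $\Omega(\tau N)$, against $O(\tau\log N)$ for orthosort.

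### C. HTP-Net

Let $k=2s$, fix $\tau,\epsilon>0$ and any signs, and define $\eta$ by (4). As in [1], the trainable parameters are real diagonal weights $W^{(n)}=\operatorname{diag}(w^{(n)})$. Starting from $x^{(0)}=0$, each layer computes
$$\begin{cases}u=x^{(n)}+A^*(y-Ax^{(n)}),\quad v=|W^{(n)}u|,\\ \bar v_j=\max\{v_j,\ v_{(k+1)}+\epsilon\}\ \ (j\le k),\qquad\bar v_j=v_j\ \ (j>k),\\ \Pi=U(\bar v)[[k],:],\end{cases}\tag{Soft-HTP.1}$$
$$x^{(n+1)}=\Pi^\top(A\Pi^\top)^\dagger y.\tag{Soft-HTP.2}$$
The second step is exactly (3). Passing from $v$ to $\bar v$ makes the first $k$ columns a default choice. This keeps the selected subspace nearly sparse even when many scores tie.

*Theorem 4 (Recovery without gaps):* Assume $6s\le N$, $\delta_{6s}\le1/15$ and $\eta\le1/(100\|A\|_2^2)$.

(i) For all $y$ and all weights, the singular values of $A\Pi^\top$ lie in $[0.95,1.05]$ in every layer. The output of the network is locally Lipschitz in $y$ and the weights jointly. For fixed $y$, the map $v\mapsto x^{(n+1)}$ is Lipschitz from $\ell^\infty$ to $\ell^2$ with constant $2D\|A\|_2\|y\|_2/\tau$.

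(ii) If $v_{(k)}-v_{(k+1)}\ge2\epsilon$ and $T_0$ indexes the $k$ largest scores, then $\|\Pi^\top\Pi-E_{T_0}\|_2\le\eta$.

(iii) Let $x$ in (1) be $s$-sparse. Suppose that all weights are at least $1$ on $\operatorname{supp}(x)$ and lie in $[0,1]$ elsewhere, as holds for $W^{(n)}=\mathrm{Id}$. With $Z=\{j:|x_j|\le4\epsilon\}$, we have for all $n$
$$\|x-x^{(n)}\|_2\le2^{-n}\|x\|_2+5\|x_Z\|_2+15\|e\|_2+17\eta\|A\|_2^2\|x\|_2.$$

*Remark 2:* We always have $\|x_Z\|_2\le4\epsilon\sqrt s$, and this term vanishes when the nonzero entries of $x$ exceed $4\epsilon$ in modulus. For $D=O(\log N)$, leakage $\eta$ is reached at a temperature of order $\epsilon/\log(N/\eta)$. This temperature depends neither on the number of layers nor on the distances between scores.

## IV. Proofs

### A. Proofs of Theorem 1 and Proposition 1

*a) The row space:* Relabel so that $v_1\ge\dots\ge v_N$. Row $i$ of (2) is a positive multiple of the vector $g_i$ given by
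$$g_i(j)=\begin{cases}e^{(2v_i-v_j)/\tau},&j<i,\\ e^{v_j/\tau},&j\ge i.\end{cases}$$
This is the classical single-pair structure of Green's matrices [18]. The vector $g_1$ is a multiple of $\mathsf{softmax}(v/\tau)$. For $2\le i\le k$, the difference $g_i-g_1$ vanishes at all $j\ge i$. It is nonzero at $j=i-1$, because $v_{i-1}>v_i$. By triangularity, these differences span $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. This proves Theorem 1(i).

*b) The jump:* By (i), the two limits are spanned by $e_1,\dots,e_{k-2}$, $g_1$, and either $e_{k-1}$ or $e_k$. Project out the common vectors $e_1,\dots,e_{k-2}$. In the orthonormal system formed by $e_{k-1}$, $e_k$ and the normalized restriction of $g_1$ to $\{j>k\}$, the vector $g_1$ becomes a multiple of $(1,1,\sqrt\rho)$. The two limits become planes with normals $(0,\sqrt\rho,-1)$ and $(\sqrt\rho,0,-1)$. The cosine of their angle is $1/(1+\rho)$. ∎

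*c) The obstructions:* In Proposition 1(i), the two hard selection matrices restricted to the columns $T$ are permutation matrices of opposite determinant. A real matrix at spectral distance less than $1$ from an orthogonal matrix is joined to it by a segment of invertible matrices, so their determinants have the same sign. Hence $\det\Pi[:,T]$ vanishes somewhere on $[v,v']$. At that point some unit vector $c$ satisfies $c^\top\Pi E_T=0$, and so $\|c^\top\Pi\|_2\le\|\Pi E_{T^c}\|_2$.

In (ii), equivariance forces $Q(0)$ to commute with all permutation matrices. It is then a linear combination of $\mathrm{Id}$ and the all-ones matrix, so its rank is $0$, $1$, $N-1$ or $N$. ∎

### B. Proof of Theorem 2

*a) Accuracy:* The outputs of (Orthosort.1) differ from $\max\{\alpha,\beta\}$ and $\min\{\alpha,\beta\}$ by at most $\tau\log2$. A stage of hard comparators is $1$-Lipschitz in $\ell^\infty$. Induction over the stages gives
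$$|\kappa^D_i-v_{(i)}|\le D\tau\log2,\qquad i\in[N].\tag{7}$$

Put $K_l=\operatorname{diag}(e^{\kappa^l/(2\tau)})$. At a comparator of stage $l$,
$$e^{(\alpha-\kappa_a^l)/\tau}=e^{(\kappa_b^l-\beta)/\tau}=p,\qquad e^{(\beta-\kappa_a^l)/\tau}=e^{(\kappa_b^l-\alpha)/\tau}=q.$$
The corresponding blocks of $K_l^{-1}R_lK_{l-1}$ and $K_lR_lK_{l-1}^{-1}$ are therefore
$$\begin{pmatrix}p&\sigma q\\-\sigma&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\sigma\\-\sigma q&p\end{pmatrix}.$$
Both have Frobenius norm at most $\sqrt3$, and idle blocks equal $1$. Multiplying over the stages yields
$$\|K_D^{-1}UK_0\|_2\le3^{D/2},\qquad\|K_DUK_0^{-1}\|_2\le3^{D/2}.\tag{8}$$

Let $t\in\mathbb R$ and $\epsilon\ge0$. By (7), the diagonal entries of $K_D$ in the rows with $v_{(i)}\le t$ are at most $2^{D/2}e^{t/(2\tau)}$. The diagonal entries of $K_0^{-1}$ in the columns with $v_j\ge t+\epsilon$ are at most $e^{-(t+\epsilon)/(2\tau)}$. Writing $U=K_D(K_D^{-1}UK_0)K_0^{-1}$, we obtain
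$$\big\|U[\{i:v_{(i)}\le t\},\{j:v_j\ge t+\epsilon\}]\big\|_2\le6^{D/2}e^{-\epsilon/(2\tau)}.$$
In the same way, the second bound in (8) gives
$$\big\|U[\{i:v_{(i)}\ge t\},\{j:v_j\le t-\epsilon\}]\big\|_2\le6^{D/2}e^{-\epsilon/(2\tau)}.$$
Taking $t=v_{(k+1)}$ in the first estimate and $t=v_{(k)}$ in the second gives the two conditions of Definition 1. Taking $t=v_{(i)}$ and $\epsilon=|v_{(i)}-v_j|$ gives the entrywise bound. This proves (i).

*b) One stage:* Dots denote derivatives in the direction $h$. Put $h_l=\dot\kappa^l\in\mathbb R^N$, so that $h_0=h$. Differentiating (Orthosort.1) gives $h_l=J_lh_{l-1}$, where $J_l$ has the block $\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$ at each comparator and $1$ at idle positions. Thus $J=J_D\cdots J_1$ is doubly stochastic and $\|h_l\|_\infty\le\|h\|_\infty$. None of these quantities depends on the signs.

Write $\sqrt p=\cos\theta$ and $\sqrt q=\sin\theta$ with $0<\theta<\pi/2$. Since $\tan\theta=e^{(\beta-\alpha)/(2\tau)}$,
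$$\dot\theta=\frac{\sqrt{pq}}{2\tau}(\dot\beta-\dot\alpha).$$
The matrix $\Omega_l=\dot R_lR_l^\top$ has the block $\sigma\dot\theta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ at each comparator and vanishes elsewhere. Hence $\|\Omega_l\|_2\le\|h\|_\infty/(2\tau)$. Moreover,
$$pq(\dot\alpha-\dot\beta)^2=p\dot\alpha^2+q\dot\beta^2-(p\dot\alpha+q\dot\beta)^2,$$
and the same holds with $p$ and $q$ exchanged. It follows that
$$4\tau^2\,\Omega_l\Omega_l^\top=\operatorname{diag}\big(J_l(h_{l-1}^2)-h_l^2\big).\tag{9}$$

*c) Worst-case smoothness:* Put $U_l=R_l\cdots R_1$ and $X_l=\dot U_lU_l^\top$. Then $X_0=0$ and
$$X_l=\Omega_l+R_lX_{l-1}R_l^\top.\tag{10}$$
Therefore $\|\dot U\|_2=\|X_D\|_2\le D\|h\|_\infty/(2\tau)$.

Taking the trace of (9) gives $4\tau^2\|\Omega_l\|_F^2=\|h_{l-1}\|_2^2-\|h_l\|_2^2$. These terms telescope, so the Cauchy–Schwarz inequality yields
$$\|\dot U\|_F\le\sum_l\|\Omega_l\|_F\le\frac{\sqrt D}{2\tau}\|h\|_2.$$

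For $Q=U^\top E_{[k]}U$, antisymmetry of $X_D$ gives $\dot Q=U^\top(E_{[k]}X_D-X_DE_{[k]})U$. Its spectral norm equals $\|E_{[k]}X_D(\mathrm{Id}-E_{[k]})\|_2\le\|X_D\|_2$. Integrating along $[v,v']$ proves (ii).

*d) The identity:* We show by induction on $l$ that
$$\mathbb EX_l=0,\qquad4\tau^2\,\mathbb E[X_lX_l^\top]=\operatorname{diag}\big(J_l\cdots J_1(h^2)-h_l^2\big).\tag{11}$$
Both claims hold for $l=0$.

The pair $(R_l,\Omega_l)$ depends only on the signs of stage $l$, so it is independent of $X_{l-1}$. Also $\mathbb E\Omega_l=0$. Together with $\mathbb EX_{l-1}=0$ and (10), this shows that $\mathbb EX_l=0$ and that the cross terms in $X_lX_l^\top$ have mean zero. Hence
$$\mathbb E[X_lX_l^\top]=\Omega_l\Omega_l^\top+\mathbb E\big[R_l\,\mathbb E[X_{l-1}X_{l-1}^\top]\,R_l^\top\big].$$
For a deterministic vector $d$, we have $\mathbb E[R_l\operatorname{diag}(d)R_l^\top]=\operatorname{diag}(J_ld)$, because each off-diagonal entry is odd in a sign. By (9) and the induction hypothesis, $4\tau^2\,\mathbb E[X_lX_l^\top]$ is therefore diagonal, with diagonal
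$$J_l(h_{l-1}^2)-h_l^2+J_l\big(J_{l-1}\cdots J_1(h^2)-h_{l-1}^2\big)=J_l\cdots J_1(h^2)-h_l^2.$$
This proves (11).

Since $\dot U\dot U^\top=X_DX_D^\top$, we obtain (5). Its diagonal entries are at most $\|h\|_\infty^2/(4\tau^2)$. Integrating along $[v,v']$ and applying Jensen's inequality gives (6). ∎

### C. Proof of Theorem 3

We need a variant of the lower bound in [11], with a tail condition in place of a condition on the expected score.

*Lemma 1:* Let $n\ge1$ and $M\ge2^{n+1}-1$. Let $p$ map $\mathbb R^M$ into the probability simplex, and suppose that $p(v)$ always gives mass at most $1/4$ to $\{j:v_j\le\max v-\epsilon\}$. Then the $\ell^\infty$-to-$\ell^1$ Lipschitz constant of $p$ is at least $n/(4\epsilon)$.

*Proof:* Averaging over relabelings of the coordinates preserves the hypothesis and does not increase the Lipschitz constant. So we may assume that $p$ is permutation equivariant.

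Choose disjoint sets $B_0,\dots,B_n$ with $|B_l|=2^l$. Let $v$ equal $-l\epsilon/n$ on $B_l$ and $-\epsilon$ on all other coordinates. Then $p(v)$ takes a constant value $\pi_l$ on $B_l$, and
$$\sum_{l=0}^{n-1}2^l(\pi_l-\pi_{l+1})=\sum_{l=0}^{n-1}2^l\pi_l-\frac12\sum_{l=1}^n2^l\pi_l\ge\frac34-\frac12=\frac14.$$
Either the even or the odd values of $l$ contribute at least $1/8$. For every $l<n$ of that parity, exchange the entries on $B_l$ with those on half of $B_{l+1}$. These exchanges are disjoint and produce $v'$ with $\|v-v'\|_\infty=\epsilon/n$. By equivariance, $\|p(v)-p(v')\|_1\ge2\cdot\frac18$. ∎

For $M\ge N/2$ and $N\ge64$, the largest admissible $n$ satisfies $n\ge\log_2N-3\ge\frac12\log_2N$. The bound in Lemma 1 is then at least $\log_2N/(8\epsilon)$. We also use that real unit vectors satisfy
$$\|u^2-u'^2\|_1\le\|u-u'\|_2\|u+u'\|_2=2\sqrt{1-\langle u,u'\rangle^2}.\tag{12}$$

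In case (ii), the map $p=\mathbb E[u^2]$ meets the hypothesis of Lemma 1 with $M=N$. By (12) it is $2\Lambda$-Lipschitz, which proves the claim.

In case (i), the map $v\mapsto\mathrm{Id}-Q(-v)$ is a selector of rank $N-k$ with the same parameters, so we may assume $k\le N/2$. Put $M=N-k+1$. Extend $v\in\mathbb R^M$ by the value $\max v+\epsilon$ on a set $H$ of $k-1$ further coordinates. This extension is $1$-Lipschitz in $\ell^\infty$. Let $Q$ denote the projection at the extended vector.

The coordinates in $H$ are clear winners, so $\|(\mathrm{Id}-Q)E_H\|_2\le1/2$. Hence $QE_H$ has rank $k-1$, and its nonzero singular values are at least $\sqrt3/2$. Let $u$ be a unit vector in the range of $Q$ that is orthogonal to the range of $QE_H$. It is unique up to sign, and $E_Hu=0$. The $k$th largest extended score is $\max v$, so $p(v)=u^2$ meets the hypothesis of Lemma 1.

Let $Q',u'$ correspond to another input, and put $\Delta=\|Q-Q'\|_2$. Decompose $u'$ orthogonally as
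$$u'=\langle u,u'\rangle u+z+r,\qquad z\in\operatorname{range}(QE_H),\quad r=(\mathrm{Id}-Q)u'.$$
Then $\|r\|_2\le\Delta$. Applying $E_H$ gives $E_Hz=-E_Hr$, so $\|z\|_2\le2\Delta/\sqrt3$. Thus $1-\langle u,u'\rangle^2\le7\Delta^2/3$. By (12), $p$ is $4\Lambda$-Lipschitz, and Lemma 1 completes the proof. ∎

### D. Proof of Theorem 4

Write $\gamma=\|A\|_2\ge1$, $Q=\Pi^\top\Pi$ and $B=A\Pi^\top$.

*a) The selected subspace:* In a given layer, let $T_0$ index $k$ largest entries of $v$, and put
$$t=v_{(k+1)},\qquad T=T_0\cup[k],\qquad G=\{j:v_j\ge t+2\epsilon\}.$$
We have $\bar v_{(k)}\ge t+\epsilon$, while $\bar v_j\le t$ outside $T$. At most $k$ entries of $\bar v$ exceed $t+\epsilon$, so $\bar v_{(k+1)}\le t+\epsilon$. Therefore $T^c\subseteq O(\bar v)$ and $G\subseteq I(\bar v)$. Theorem 2(i) gives
$$\|E_{T^c}Q\|_2\le\eta,\qquad\|(\mathrm{Id}-Q)E_G\|_2\le\eta,\qquad|T|\le4s.\tag{13}$$
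Under the gap condition of (ii), $G=T_0$. Orthogonal projections of equal rank satisfy $\|Q-E_G\|_2=\|(\mathrm{Id}-Q)E_G\|_2$, which proves (ii).

*b) Conditioning:* Let $z=\Pi^\top c$ with $\|c\|_2=1$. Then $\|z\|_2=1$ and $\|z_{T^c}\|_2\le\eta$, so
$$0.95\le\sqrt{\tfrac{14}{15}(1-\eta^2)}-\gamma\eta\le\|Az\|_2\le\sqrt{\tfrac{16}{15}}+\gamma\eta\le1.05.$$
For two such matrices $B,B'$, full column rank gives the identity
$$B'^\dagger-B^\dagger=-B'^\dagger(B'-B)B^\dagger+(B'^*B')^{-1}(B'-B)^*(\mathrm{Id}-BB^\dagger).$$
It follows that
$$\|\Pi'^\top B'^\dagger-\Pi^\top B^\dagger\|_2\le\Big(\frac1{0.95}+\frac{2\gamma}{0.95^2}\Big)\|\Pi'-\Pi\|_2\le4\gamma\|\Pi'-\Pi\|_2.$$
The map $v\mapsto\bar v$ is $1$-Lipschitz in $\ell^\infty$, so Theorem 2(ii) gives the stated constant. Every other operation in the network is locally Lipschitz. This proves (i).

*c) Data fitting:* The rest of the argument follows the two-step analysis of HTP in [5]. Put $x'=Qx_G$. Then
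$$x^{(n+1)}-x'=\Pi^\top B^\dagger(y-Ax'),\qquad x-x'=x_{G^c}+(\mathrm{Id}-Q)x_G.$$
By (13), $\|x-x'\|_2\le\|x_{G^c}\|_2+\eta\|x\|_2$ and $\|y-Ax'\|_2\le1.04\|x_{G^c}\|_2+\gamma\eta\|x\|_2+\|e\|_2$. Since $\|B^\dagger\|_2\le1/0.95$,
$$\|x^{(n+1)}-x\|_2\le2.1\|x_{G^c}\|_2+1.1\|e\|_2+2.1\gamma\eta\|x\|_2.\tag{14}$$

*d) Selection:* Let $S=\operatorname{supp}(x)$ and choose $F\subseteq T_0\setminus S$ with $|F|=s$. The weights on $F$ lie in $[0,1]$, so $\sqrt s\,t\le\|(u-x)_F\|_2$.

Let $S_0=S\setminus(G\cup Z)$. For $j\in S_0$ we have $|u_j|\le v_j<t+2\epsilon<t+|x_j|/2$, and hence $|x_j|\le2|u_j-x_j|+2t$. Therefore
$$\|x_{G^c}\|_2\le\|x_Z\|_2+\|x_{S_0}\|_2\le\|x_Z\|_2+2\sqrt2\,\|(u-x)_{S\cup F}\|_2.\tag{15}$$

Put $d=x^{(n)}-x$, so that $u-x=(\mathrm{Id}-A^*A)d+A^*e$. Let $T'$ be the set $T$ of the previous layer, with $T'=\emptyset$ if $n=0$. The set $C=S\cup F\cup T'$ has at most $6s$ elements, so
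$$\|E_C(\mathrm{Id}-A^*A)E_C\|_2\le\tfrac1{15},\qquad\|E_CA^*\|_2\le1.04.$$
By (13) for the previous layer, $\|d_{C^c}\|_2\le\eta\|x^{(n)}\|_2\le\eta(\|x\|_2+\|d\|_2)$. Also $\|\mathrm{Id}-A^*A\|_2\le\gamma^2$. These bounds give
$$\|(u-x)_{S\cup F}\|_2\le\big(\tfrac1{15}+\tfrac1{100}\big)\|d\|_2+\gamma^2\eta\|x\|_2+1.04\|e\|_2.\tag{16}$$

Combining (14)–(16) and using $2.1\cdot2\sqrt2<6$, we obtain
$$\|x^{(n+1)}-x\|_2\le\tfrac12\|x^{(n)}-x\|_2+2.1\|x_Z\|_2+7.5\|e\|_2+8.1\gamma^2\eta\|x\|_2.$$
Iterating from $x^{(0)}=0$ proves (iii). ∎

## V. Conclusion and extensions

When $2\le k<N$ indices are selected together, least squares removes the smoothing that softsort provides. Orthosort restores it by keeping the selected rows orthonormal on every input. In the root-mean-square sense, relaxing the entire ordering in this way has the same order of cost as relaxing a single maximum.

We have not closed the worst-case gap between $\log N$ and $\log^2N$ in Corollary 1(ii). Our results are also purely theoretical, and networks of depth $O(\log N)$ have very large constants. Theorems 2 and 4 hold as stated for the practical networks of [16], where the resolution is $O(\tau(\log^2N+\log(1/\eta)))$. How well HTP-Net trains with them remains to be tested.
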